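\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The number of admissible intervals in the parametrization of matrix properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametrization of a matrix property asks for all real $\delta$ such that the $n\times n$ matrix $A-\delta\tilde{A}$ has the property. Of how many intervals can the answer consist? For the P-matrix property we show that the maximum is exactly $(n-1)2^{n-2}+1$. A direction $\tilde{A}$ of rank one gives at most one interval, but rank two already allows $2^n-n$. The computational complexity jumps at the same place: deciding whether a given interval contains a value that yields a P-matrix is co-NP-complete for rank one and $\Sigma_2^p$-complete for rank two. We determine the exact maximum number of intervals, under every bound on the rank of $\tilde{A}$, for P-matrices, M-matrices and totally positive matrices, and under every bound up to $n-3$ for inverse nonnegative matrices. For inverse M-matrices we determine its order of magnitude. For H-matrices we give a cubic upper bound and a quadratic lower bound, the latter with a direction of rank one.
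\end{abstract}

\section{Introduction}

A linear complementarity problem is uniquely solvable for all right-hand sides exactly when its matrix is a P-matrix. If the matrix depends on a parameter, it is therefore natural to ask for which values it stays a P-matrix. Hlad\'{\i}k \cite{Hla} studied this question for a number of matrix properties. He described the admissible values by signs of determinants, and derived explicit formulas for perturbations of rank one. For other perturbations he noted that the admissible set may be complicated, and often settled for one admissible interval around zero.

We determine how complicated the set can be. In particular, the formula of \cite{Hla} that gives the P-matrix range as a single interval has no counterpart for rank two. There, the answer alone can have exponential length.

\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$. The symbols $e$ and $E$ stand for a vector and a matrix of ones, and $I$ for an identity matrix. The principal submatrix of $B$ indexed by $J$ is $B[J]$, and $\Pf$ is the Pfaffian. The empty matrix has determinant and Pfaffian~$1$. Matrix inequalities are entrywise. A half-integer is an element of $\frac12+\mathbb{Z}$.

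\paragraph{Special matrices.}
A real square matrix is a \emph{P-matrix} if its principal minors are positive, and it is \emph{totally positive} if all its minors are positive. It is \emph{inverse nonnegative} if it has a nonnegative inverse. A \emph{Z-matrix} has nonpositive off-diagonal entries. An \emph{M-matrix} is an inverse nonnegative Z-matrix or, equivalently, a Z-matrix that maps some positive vector to a positive vector \cite{HorJoh}. Its inverse is called an \emph{inverse M-matrix}. Finally, $B$ is an \emph{H-matrix} if the Z-matrix $\langle B\rangle$ with diagonal entries $|b_{ii}|$ and off-diagonal entries $-|b_{ij}|$ is an M-matrix.

\paragraph{Admissible intervals.}
Let $A_\delta:=A-\delta\tilde{A}$, where $A,\tilde{A}\in\R^{n\times n}$. We call $\tilde{A}$ the \emph{direction}. As in \cite{Hla}, a value $\delta\in\R$ is \emph{admissible} for a property $\mathcal{P}$ if $A_\delta$ has $\mathcal{P}$. The connected components of the set of admissible values are the \emph{admissible intervals}. We denote by
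$$
N_{\mathcal{P}}(n,r)
$$
the largest number of admissible intervals over all $A,\tilde{A}\in\R^{n\times n}$ with $\rank\tilde{A}\leq r$. Requiring that $A$ itself has $\mathcal{P}$ makes no difference, because $\delta$ can be shifted. Throughout the paper,
$$
1\leq r\leq n,\qquad m:=\lfloor r/2\rfloor .
$$

\paragraph{Earlier work.}
From \cite{Hla} we have $N_{\mathrm{P}}(n,1)=1$, the bound on the number of intervals of positive determinant by its degree, and the reductions of the other properties to determinants. Our upper bounds refine this root counting. The main contribution lies in the constructions that attain them.

Similar questions have been studied for stability. Hershkowitz and Schneider \cite{HerSch} showed that, under mild nonsingularity conditions, the inertia changes at most $n^2$ times along a line of matrices, and Gryazina and Polyak \cite{GryPol} bounded the number of stability intervals. Convex sets of P-matrices were studied in \cite{JohTsa}, and a class of pencils of Z-matrices in \cite{McD}. Coxson \cite{Cox} proved that recognizing P-matrices is co-NP-complete, and Vlassis \cite{Vla} proved that it is NP-hard to decide whether a polytope of matrices contains an M-matrix. We are not aware of earlier lower bounds on the number of admissible intervals for the properties treated here.

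\paragraph{Results and the structure of the paper.}
Each property has its own section, and Table~\ref{tab} lists the results. Section~\ref{sP} also contains the $\Sigma_2^p$-completeness theorem. Positive definiteness, the remaining property from \cite{Hla}, defines a convex set and so gives at most one interval.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
property & $N_{\mathcal{P}}(n,r)$ & Theorem\\
\midrule
positive determinant & $1+m$ & \ref{thmDet}\\[2pt]
P-matrix & $1+\sum_{k=2}^n\binom{n}{k}\min\{\lfloor k/2\rfloor,m\}$ & \ref{thmP}\\[2pt]
M-matrix & $1+m$ & \ref{thmM}\\[2pt]
H-matrix & $\Omega(n^2)$ and $O(n^3)$ & \ref{thmH}\\[2pt]
totally positive & $1+m(2n-2m-1)$ & \ref{thmTP}\\[2pt]
inverse M-matrix & $1$ if $r=1$, and $\Theta(n^2r)$ if $r\geq2$ & \ref{thmIM}\\[2pt]
inverse nonnegative & $1+r+(n^2-1)m$ if $r\leq n-3$ & \ref{thmIN}\\
\bottomrule
\end{tabular}
\caption{The maximum number of admissible intervals, where $m=\lfloor r/2\rfloor$.}
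\label{tab}
\end{table}

\section{Positive determinant}\label{sDet}

We begin with the counting tools used in all sections. An \emph{alternation of length $g$} is a sequence
$$
x_0<y_1<x_1<\dots<y_g<x_g
$$
in which every $x_s$ is admissible and no $y_s$ is. There are at least $g+1$ admissible intervals if and only if such a sequence exists. Note also that a minor of order $k$ of $A_\delta$ is a polynomial in $\delta$ of degree at most $\min\{k,r\}$.

\begin{lemma}\label{lmCount}
Let $\mathcal{F}$ be a finite family of real polynomials, all positive at the points $x_0<\dots<x_g$. If each interval $(x_{s-1},x_s)$ contains a root of some member of $\mathcal{F}$, then $g\leq\sum_{f\in\mathcal{F}}\lfloor\frac12\deg f\rfloor$.
\end{lemma}

\begin{proof}
Each $f\in\mathcal{F}$ has an even number of roots in each of the intervals, counted with multiplicity. So it has roots in at most $\lfloor\frac12\deg f\rfloor$ of them.
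\end{proof}

\begin{theorem}\label{thmDet}
We have $N_{\det}(n,r)=1+m$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lmCount} for the single polynomial $\det A_\delta$. For the lower bound, let $A_\delta$ be block diagonal with the blocks
\begin{align}\label{eqBlocks}
\begin{pmatrix}\delta+l&-4l\\-\delta&\delta+l\end{pmatrix},\qquad l=1,\dots,m,
\end{align}
and an identity block of order $n-2m$. Then $\det A_\delta=\prod_{l=1}^m(\delta-l)^2$.
\end{proof}

Thus the count $\lfloor n/2\rfloor$ in \cite[Section~2]{Hla} should read $\lfloor n/2\rfloor+1$.

\section{P-matrix property}\label{sP}

\paragraph{Number of intervals.}
Lemma~\ref{lmCount} applies to the family of principal minors. To attain the resulting bound, each minor has to create as many gaps as its degree allows, and no two minors may share a gap. These are exponentially many requirements on $2n^2$ entries. We meet them by making all principal minors squares of Pfaffians.

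\begin{lemma}\label{lmPf}
There are real skew-symmetric matrices $S,\tilde{S}$ of order $n+1$ such that $\rank\tilde{S}\leq2m$, the last row and column of $\tilde{S}$ are zero, and the polynomials
$$
f_L(\delta):=\Pf\big((S-\delta\tilde{S})[L]\big),\qquad L\subseteq[n+1],\ |L|\text{ even},
$$
have the following properties:
\begin{enumerate}[(i)]
\item $f_L$ is nonzero, has degree $d_L:=\min\{\lfloor\frac12|L\cap[n]|\rfloor,m\}$, and has $d_L$ distinct real roots;
\item $f_L$ and $f_{L'}$ have no common root if $L\neq L'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Property (i).}
Choose a skew-symmetric $S$ with $\Pf S[L]\neq0$ for all $L$ of even size. Choose $X,Y\in\R^{n\times m}$ so that $W:=XY^T-YX^T$ satisfies $\Pf W[J]\neq0$ for all $J\subseteq[n]$ of even size at most $2m$. Both choices are possible, since we only have to avoid the zeros of finitely many nonzero polynomials. For $\eps>0$ put $\tilde{s}_{ij}:=\eps^{i+j}w_{ij}$ if $i,j\leq n$, and $\tilde{s}_{ij}:=0$ otherwise. Then $\rank\tilde{S}\leq2m$.

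The expansion of the Pfaffian of a sum \cite[Lemma~4.2]{Ste} gives
\begin{align}\label{eqPfSum}
f_L(\delta)=\sum_{J}\pm\,\delta^{|J|/2}\,\eps^{\sum_{j\in J}j}\,\Pf W[J]\,\Pf S[L\setminus J],
\end{align}
where $J$ runs over the subsets of $L\cap[n]$ of even size. The terms with $|J|>2m$ vanish, so $\deg f_L\leq d_L$.

For $0\leq l\leq d_L$, let $\nu_l$ be the sum of the $2l$ smallest elements of $L\cap[n]$. Every other subset of size $2l$ has a larger sum. Hence the coefficient of $\delta^l$ in $f_L$ is $\eps^{\nu_l}(\gamma_l+O(\eps))$ for some $\gamma_l\neq0$. The differences $p_l:=\nu_l-\nu_{l-1}$, $l=1,\dots,d_L$, are strictly increasing. Therefore $\nu_k-kp_l$ is minimal exactly for $k\in\{l-1,l\}$, and
$$
\eps^{lp_l-\nu_l}f_L(\eps^{-p_l}x)\to x^{l-1}(\gamma_{l-1}+\gamma_lx)\qquad\text{as }\eps\to0.
$$
The limit changes sign at $-\gamma_{l-1}/\gamma_l\neq0$. So $f_L$ has a real root asymptotic to $-(\gamma_{l-1}/\gamma_l)\eps^{-p_l}$. For small $\eps$ these $d_L$ roots are distinct. We fix an $\eps$ that works for all $L$.

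\emph{Property (ii).}
We keep $\tilde{S}$ and perturb $S$. By \eqref{eqPfSum}, the bound $\deg f_L\leq d_L$ holds for every $S$. Hence a sufficiently small change of $S$ preserves (i), and a pair of polynomials without a common root remains so.

Process the pairs $L\neq L'$ in nondecreasing order of $|L|+|L'|$. By symmetry we may assume that there is $i\in L\setminus L'$. Pick $j\in L\setminus\{i\}$ such that $L'':=L\setminus\{i,j\}$ is empty or different from $L'$. This is possible, because for $|L|\geq4$ there are at least three choices of $j$. The polynomials $f_{L''}$ and $f_{L'}$ have no common root, since either $f_{L''}=1$ or their pair has been processed already.

Now add $\eta$ to $s_{ij}$ and $-\eta$ to $s_{ji}$. This leaves $f_{L'}$ unchanged and replaces $f_L$ by $f_L\pm\eta f_{L''}$. Each root of $f_{L'}$ is a root of the new polynomial for only one value of $\eta$. Thus every sufficiently small $\eta\neq0$ settles the pair $L,L'$ and preserves the earlier pairs.
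\end{proof}

\begin{theorem}\label{thmP}
We have
$$
N_{\mathrm{P}}(n,r)=1+\sum_{k=2}^n\binom{n}{k}\min\{\lfloor k/2\rfloor,m\}.
$$
In particular, $N_{\mathrm{P}}(n,2)=2^n-n$ and $N_{\mathrm{P}}(n,n)=(n-1)2^{n-2}+1$.
\end{theorem}

\begin{proof}
In an alternation, all principal minors are positive at each $x_s$, and one of them is nonpositive at each $y_s$. Lemma~\ref{lmCount} gives the upper bound.

For the lower bound, take the matrices from Lemma~\ref{lmPf}, write
$$
S-\delta\tilde{S}=\begin{pmatrix}K_\delta&u\\-u^T&0\end{pmatrix},
\qquad\text{and put}\qquad A_\delta:=K_\delta+uu^T.
$$
The vector $u$ does not depend on $\delta$, so $A_\delta$ is affine in $\delta$ with a direction of rank at most $2m$. For $J\subseteq[n]$, let $L$ be the set of even size among $J$ and $J\cup\{n+1\}$. Then
$$
\det A_\delta[J]
=\det\begin{pmatrix}K_\delta[J]&u_J\\-u_J^T&1\end{pmatrix}
=\det K_\delta[J]+\det\begin{pmatrix}K_\delta[J]&u_J\\-u_J^T&0\end{pmatrix}
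=f_L(\delta)^2.
$$
Indeed, one of the two skew-symmetric matrices has odd order and is singular, and the other is $(S-\delta\tilde{S})[L]$. Distinct sets $J$ give distinct sets $L$. By Lemma~\ref{lmPf}, the admissible set is $\R$ with exactly $\sum_{J\subseteq[n]}\min\{\lfloor|J|/2\rfloor,m\}$ points removed.

The two special cases follow from $\sum_{k\geq2}\binom nk=2^n-n-1$ and $\sum_k\binom nk\lfloor k/2\rfloor=\frac12(n2^{n-1}-2^{n-1})$.
\end{proof}

\begin{example}
Let
$$
A_\delta=\begin{pmatrix}1&\delta&\delta-1\\2-\delta&1&\delta-3\\3-\delta&5-\delta&1\end{pmatrix}.
$$
The principal minors of order two are $(\delta-1)^2$, $(\delta-2)^2$ and $(\delta-4)^2$, and the determinant is $(\delta-3)^2$. So there are $5=N_{\mathrm{P}}(3,3)$ admissible intervals.
\end{example}

\begin{remark}
The gaps in the proof are single points, but the maximum does not depend on this degeneracy. Let $y$ be a root of $\det A_\delta[J]$. All other principal minors are positive at $y$, so
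$$
\det(A_y-\eta I)[J]=-\eta\sum_{j\in J}\det A_y[J\setminus\{j\}]+O(\eta^2)<0
$$
for small $\eta>0$. After replacing $A$ by $A-\eta I$, a longest alternation is certified by finitely many strict inequalities. It therefore survives all sufficiently small changes of $A$ and $\tilde{A}$.
\end{remark}

\paragraph{Complexity.}
A long list of intervals does not by itself make it hard to find one admissible value. To settle that problem, we place the gaps at prescribed positions.

Let $q_1,\dots,q_k$ be positive integers with sum $Q$, and let $\mathcal{S}$ be the set of their subset sums, including~$0$. Define $w\in\R^{k+1}$ by $w_j:=q_1+\dots+q_{j-1}$. Let $T$ be the upper triangular matrix of order $k+1$ with ones on the diagonal and twos above it. Put
\begin{align}\label{eqSubset}
A_\delta:=\begin{pmatrix}T&w&e\\-w^T&\alpha&1-\delta\\e^T&1+\delta&1+\eta\end{pmatrix},
\qquad \alpha:=2Q+1,\quad \eta:=\frac{1}{2(Q+1)^2}.
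\end{align}

\begin{proposition}\label{propSubset}
There are numbers $h_\sigma\in(\frac12,1)$, $\sigma\in\mathcal{S}$, such that \eqref{eqSubset} is a P-matrix if and only if $|\delta-\sigma|>h_\sigma$ for all $\sigma\in\mathcal{S}$.
\end{proposition}

\begin{proof}
Let $J=\{j_1<\dots<j_p\}\subseteq[k+1]$, possibly empty, and put
$$
\sigma:=w_{j_p}-w_{j_{p-1}}+\dots+(-1)^{p-1}w_{j_1}.
$$
This is the sum of those $q_i$ for which $|\{j\in J: j>i\}|$ is odd. The parities of these cardinalities for $i=0,\dots,k$ can be prescribed arbitrarily, and $i=0$ gives the parity of $p$. Thus $\sigma\in\mathcal{S}$, and every element of $\mathcal{S}$ arises from a set $J$ of odd size.

Write $U:=T[J]$, so that $\det U=1$. We have $U^{-1}e=(\dots,1,-1,1)^T$ and $e^TU^{-1}=(1,-1,1,\dots)$, whence
$$
w_J^TU^{-1}e=\sigma,\qquad e^TU^{-1}w_J=(-1)^{p-1}\sigma,\qquad e^TU^{-1}e=p\bmod2.
$$
Moreover, $U+U^T=2ee^T$. With $z:=U^{-1}w_J$ this gives $w_J^TU^{-1}w_J=z^TU^Tz=(e^Tz)^2=\sigma^2$. So the Schur complement of $U$ in $A_\delta[J\cup\{k+2,k+3\}]$ is
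$$
\begin{pmatrix}\alpha+\sigma^2&1+\sigma-\delta\\1+\sigma+\delta&1+\eta\end{pmatrix}
\text{ for even }p,\qquad
\begin{pmatrix}\alpha+\sigma^2&1+\sigma-\delta\\1-\sigma+\delta&\eta\end{pmatrix}
\text{ for odd }p.
$$
The principal minors of $A_\delta$ are the number $1$ and the diagonal entries and determinants of these matrices, taken over all $J$. The diagonal entries are positive. For even $p$, the determinant is
$$
(1+\eta)(\alpha+\sigma^2)-(1+\sigma)^2+\delta^2>\alpha-1-2\sigma\geq0.
$$
For odd $p$, it is $(\delta-\sigma)^2-h_\sigma^2$, where $h_\sigma^2:=1-\eta(\alpha+\sigma^2)\in[\frac12,1)$.
\end{proof}

For $q_i=2^i$ the gaps are disjoint. This gives an explicit matrix of order $n=k+3$ with $2^{n-3}+1$ admissible intervals. Its entries have $O(n)$ bits, and only two of them vary.

\begin{theorem}\label{thmSigma}
Given rational matrices $A,\tilde{A}$ and rational numbers $a\leq b$ in binary, consider the problem whether $A_\delta$ is a P-matrix for some $\delta\in[a,b]$.
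\begin{enumerate}[(i)]
\item For $\tilde{A}$ of rank one, the problem is co-NP-complete.
\item In general it is $\Sigma_2^p$-complete. It remains so if $\tilde{A}$ has rank two and only two nonzero entries.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The principal minors are affine in $\delta$, so each is positive on a convex set. If the answer is negative, then by Helly's theorem on the line at most two minors already exclude all of $[a,b]$. This is a short certificate. The case $a=b=0$ is P-matrix recognition, which is co-NP-hard \cite{Cox}.

(ii) For membership in $\Sigma_2^p$, it suffices to show that a positive instance has an admissible rational $\delta\in[a,b]$ of polynomial size. One then guesses $\delta$ and checks all principal minors universally. The case $a=b$ is clear. If $a<b$, then the admissible part of $[a,b]$ contains a nonempty open interval whose endpoints are among $a$, $b$ and the roots of the principal minors. Both endpoints are therefore roots of one nonzero integer polynomial of degree at most $2n$, with coefficients of polynomial bit size. By the root separation bound \cite{Mah} for its square-free part, their distance is at least $2^{-\pi}$, where $\pi$ is polynomial in the input size. The required $\delta$ thus exists.

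For hardness we use the problem \textsc{Subset-Sum-Interval}: given positive integers $q_1,\dots,q_k$ and an interval $[a,b]$ with integer endpoints, is there an integer in $[a,b]$ that is not a subset sum? Eggermont and Woeginger \cite{EggWoe} proved it $\Sigma_2^p$-hard. Form the matrix \eqref{eqSubset} and apply Proposition~\ref{propSubset}. An integer outside $\mathcal{S}$ is admissible, because all $h_\sigma<1$. If all integers of $[a,b]$ lie in $\mathcal{S}$, then no point of $[a,b]$ is admissible, because all $h_\sigma>\frac12$.
\end{proof}

\section{M-matrices}\label{sM}

Write a Z-matrix as $\kappa I-B$ with $B\geq0$, and let $\rho(B)$ be the spectral radius. The number $\kappa-\rho(B)$ is an eigenvalue of the Z-matrix, depends continuously on it, and is positive exactly for M-matrices. This gives the following fact, also used in \cite{Hla}:
\begin{equation}\label{eqPath}
\text{a path of nonsingular Z-matrices that starts at an M-matrix consists of M-matrices.}
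\end{equation}

\begin{theorem}\label{thmM}
We have $N_{\mathrm{M}}(n,r)=1+m$.
\end{theorem}

\begin{proof}
In an alternation, $A_\delta$ is a Z-matrix on all of $[x_0,x_g]$. By \eqref{eqPath}, $\det A_\delta$ has a root in each interval $(x_{s-1},x_s)$, and Lemma~\ref{lmCount} gives $g\leq m$. The matrix built from the blocks \eqref{eqBlocks} is an M-matrix for all $\delta\geq0$ except $1,\dots,m$.
\end{proof}

\section{H-matrices}\label{sH}

The comparison matrix $\langle A_\delta\rangle$ is only piecewise affine in $\delta$. As a result, the H-matrix property is the only one in Table~\ref{tab} for which directions of rank one give an unbounded number of intervals.

\begin{theorem}\label{thmH}
For $n\geq6$ and every $r\geq1$ we have
$$
(\lfloor n/2\rfloor-2)^2+2\leq N_{\mathrm{H}}(n,r)\leq(n^2+1)(\lfloor n/2\rfloor+1).
$$
\end{theorem}

\begin{proof}
The sign changes of the entries cut $\R$ into at most $n^2+1$ closed intervals. On each of them $\langle A_\delta\rangle$ is affine, and Theorem~\ref{thmM} with rank bound $n$ gives the upper bound.

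For the lower bound we may assume $n=2k+4$, adding an identity block if $n$ is odd. Let $p:=k^2$, let $u>0$, and put $\lambda:=k(k+2u)$. Name the indices $0$, $z$, and the elements of two sets $X$ and $Y$ with $|X|=k+2$ and $|Y|=k$. Single out two elements $x',x''\in X$. For $y\in Y$ put $t_{x'y}:=0$ and $t_{x''y}:=p+1$, and let the remaining numbers $t_{xy}$ enumerate $1,\dots,p$. For $x\in X$ and $y\in Y$, the varying entries of $A_\delta$ are
$$
a_{xy}=\delta-t_{xy},\qquad a_{xz}=\delta,\qquad a_{zy}=\delta-p-1,\qquad a_{zz}=\delta+\lambda .
$$
They fill a submatrix and all have slope one, so the direction has rank one. The constant entries are $a_{xx}=a_{yy}=a_{y0}=1$, $a_{0x'}=a_{0x''}=u$, $a_{0x}=1$ for the other $x\in X$, and
$$
a_{00}=uk(p+1)+\tfrac12p(p+1)+\tfrac18.
$$
All remaining entries are zero.

Let $\delta\in[0,p+1]$. Without the index $0$, the matrix $\langle A_\delta\rangle$ is triangular in the order $X,z,Y$ and has a positive diagonal, so it is an M-matrix. Hence $A_\delta$ is an H-matrix if and only if the Schur complement of this block in $\langle A_\delta\rangle$ is positive. The complement equals
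$$
a_{00}-\sum_{x\in X,\,y\in Y}a_{0x}\Big(|a_{xy}|+\frac{|a_{xz}a_{zy}|}{a_{zz}}\Big),
$$
so the condition reads
$$
\sum_{l=1}^p|\delta-l|+\frac{\lambda}{\lambda+\delta}\,\delta(p+1-\delta)<\tfrac12p(p+1)+\tfrac18.
$$
On $[0,p+1]$, the sum interpolates the quadratic $\frac12p(p+1)-\delta(p+1-\delta)$ linearly between consecutive integers. As $u\to\infty$, the left-hand side thus tends to $\frac12p(p+1)$ at the integers and to $\frac12p(p+1)+\frac14$ at the half-integers. For large $u$ we obtain an alternation of length $p+1$.
\end{proof}

\section{Totally positive matrices}\label{sTP}

We need two known criteria. The \emph{corner minors} of a matrix of order $n$ are the $2n-1$ determinants of the contiguous square submatrices that contain the upper right or the lower left entry. A matrix with nonnegative minors and positive corner minors is totally positive \cite[Section~3.1]{FalJoh}. Next, for a matrix $B>0$ and $i,j<n$, put
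$$
R_{ij}(B):=\frac{b_{ij}\,b_{i+1,j+1}}{b_{i,j+1}\,b_{i+1,j}}.
$$
Katkova and Vishnyakova \cite[Theorem~3]{KatVis} proved that $B$ is totally positive if all $R_{ij}(B)\geq4$. Clearly, it is not totally positive if some $R_{ij}(B)\leq1$.

\begin{theorem}\label{thmTP}
We have $N_{\mathrm{TP}}(n,r)=1+m(2n-2m-1)$. In particular, $N_{\mathrm{TP}}(n,n)=1+\binom n2$.
\end{theorem}

\begin{proof}
Put
$$
g:=\sum_{|d|<n}\min\Big\{\Big\lfloor\frac{n-|d|}{2}\Big\rfloor,m\Big\}
=\sum_{l=1}^m\big(2(n-2l)+1\big)=m(2n-2m-1).
$$

\emph{Upper bound.}
The admissible set is open. Given an alternation, let $z$ be the first inadmissible value after $x_{s-1}$. The matrix $A_z$ has nonnegative minors and is not totally positive, so one of its corner minors vanishes. The corner minors have orders $n-|d|$, where $|d|<n$. By Lemma~\ref{lmCount}, the alternation has length at most $g$.

\emph{Lower bound, with the rank ignored.}
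We may assume $m\geq1$. Consider the band of positions
$$
\mathcal{B}:=\{(i,j)\in[n]^2:\ n+2-2m\leq i+j\leq n+1+2m\}.
$$
Along the diagonal $j-i=d$, the sum $i+j$ runs from $|d|+2$ to $2n-|d|$ in steps of two. So this diagonal has $\min\{n-|d|,2m\}$ consecutive positions in $\mathcal{B}$. Hence we can select $g$ disjoint pairs of the form $\{(i,j),(i+1,j+1)\}$ in $\mathcal{B}$. The $2\times2$ block spanned by such a pair also lies in $\mathcal{B}$.

Give each position an integer level $\ell_{ij}$ such that a larger value of $j-i$ always means a larger level, and two different positions have the same level exactly when they form a selected pair. Let $\lambda_1<\dots<\lambda_g$ be the levels of the pairs. With $q:=2^{16}$, define
$$
(G_\delta)_{ij}:=\delta+q^{\ell_{ij}},\qquad
x_0:=q^{\lambda_1-1/2},\qquad y_s:=q^{\lambda_s},\qquad x_s:=q^{\lambda_s+1/2}.
$$
Let $\{(i,j),(i+1,j+1)\}$ be the pair of level $\lambda_s$, so that $\ell_{i+1,j}<\lambda_s<\ell_{i,j+1}$. At $\delta=q^t$, the ratio $R_{ij}(G_\delta)$ lies between $\frac14q^{\psi(t)}$ and $4q^{\psi(t)}$, where
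$$
\psi(t):=2\max\{t,\lambda_s\}-\max\{t,\ell_{i+1,j}\}-\max\{t,\ell_{i,j+1}\}.
$$
This function has slope $-1$ on $[\ell_{i+1,j},\lambda_s]$, slope $1$ on $[\lambda_s,\ell_{i,j+1}]$, and slope $0$ elsewhere. Thus $\psi(t)\geq\psi(\lambda_s)+\frac12$ at all half-integers $t$, and
$$
R_{ij}(G_x)\geq\tfrac{1}{16}\sqrt{q}\,R_{ij}(G_{y_s})=16\,R_{ij}(G_{y_s})
\qquad\text{for all }x\in\{x_0,\dots,x_g\}.
$$

The ratios $R_{ij}(C)$ of a positive matrix $C$ can be prescribed arbitrarily: put ones in the first row and column and solve for the other entries successively. Prescribe $R_{ij}(C):=1/(2R_{ij}(G_{y_s}))$ for the pair of level $\lambda_s$, and sufficiently large values for all other $(i,j)$. The ratios are multiplicative under entrywise products. So the entrywise product $B_\delta$ of $C$ and $G_\delta$ satisfies:
\begin{enumerate}[(a)]
\item its entries are positive at all points $x_s$ and $y_s$;
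\item all ratios $R_{ij}(B_\delta)$ exceed $4$ at all points $x_s$;
\item at each point $y_s$, the ratio of some block contained in $\mathcal{B}$ is less than $1$.
\end{enumerate}

\emph{Reduction of the rank.}
The slopes of $B_\delta$ form the matrix $C$. We claim that there is a matrix $C'$ of rank at most $2m$ whose entries on $\mathcal{B}$ are arbitrarily close to those of $C$. This is a simple case of low rank completion of a band; cf.\ \cite{Woe}.

We put $c'_{ij}:=u_i^Tv_j$, and choose the vectors $u_i,v_j\in\R^{2m}$ in the order
$$
u_1,v_n,u_2,v_{n-1},\dots,u_n,v_1.
$$
We maintain that any at most $2m$ of the vectors $u_i$ are linearly independent, and likewise for the $v_j$. The vector $v_j$ precedes $u_i$ exactly when $i+j\geq n+2$. So, among the equations $u_i^Tv_j=c_{ij}$ with $(i,j)\in\mathcal{B}$, at most $2m$ link a new vector to earlier ones. These equations are solvable by independence. An arbitrarily small change of the solution keeps the independence condition. Each $c'_{ij}$ is final once both its vectors are chosen, and the claim follows.

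Now let $(A_\delta)_{ij}:=a_{ij}+\delta c'_{ij}$, where $a_{ij}:=c_{ij}q^{\ell_{ij}}$ on $\mathcal{B}$. For $C'$ close enough to $C$ on $\mathcal{B}$, the strict inequalities (a)--(c) hold for all entries and blocks of $A_\delta$ inside $\mathcal{B}$. It remains to choose $a_{ij}$ outside $\mathcal{B}$.

Go through the positions with $i+j<n+2-2m$ in decreasing order of $i+j$. The other three entries in $R_{ij}(A_\delta)$ are already defined, and they are positive at all $x_s$. Take $a_{ij}$ so large that $(A_{x_s})_{ij}>0$ and $R_{ij}(A_{x_s})>4$ for all $s$. Treat the positions with $i+j>n+1+2m$ in the same way, in increasing order of $i+j$ and using $R_{i-1,j-1}$. This covers every contiguous $2\times2$ block not contained in $\mathcal{B}$.

By the criterion of Katkova and Vishnyakova, all $x_s$ are admissible. By (c), no $y_s$ is. The direction $-C'$ has rank at most $r$.
\end{proof}

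\section{Inverse M-matrices}\label{sIM}

For the last two properties, the gaps come from the entries of the inverse. For an integer $k\geq1$, define $a,b\in\R^k$ and a $k\times k$ matrix $F(\varphi,c)$ by
\begin{align}\label{eqF}
a_i:=i,\qquad b_j:=k(j-1),\qquad F(\varphi,c)_{ij}:=(\varphi-a_i-b_j)^2-c.
\end{align}
The sums $a_i+b_j$ enumerate $1,\dots,k^2$. If $c<\frac14$, then $F(\varphi,c)>0$ whenever $\varphi$ is a half-integer or $\varphi\leq0$. If $c>0$, then the entry $(i,j)$ is negative for $\varphi=a_i+b_j$. We will let $\varphi$ be a function of $\delta$ that passes $m$ times through all these values. The matrices that produce $\varphi$ and $\varphi^2$ are the usual series connections of realizations from linear systems theory.

\begin{theorem}\label{thmIM}
We have
$$
1+m(n-2m)(n-2m-1)\leq N_{\mathrm{IM}}(n,r)\leq1+m(n^2-n+1).
$$
Consequently, $N_{\mathrm{IM}}(n,r)=\Theta(n^2r)$ uniformly for $2\leq r\leq n$.
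\end{theorem}

\begin{proof}
\emph{Upper bound.}
Take an alternation. By \eqref{eqPath} applied to $A_\delta^{-1}$, each interval $(x_{s-1},x_s)$ contains a point at which $A_\delta$ is singular or $A_\delta^{-1}$ has a positive off-diagonal entry. So for sufficiently small $\eta>0$, Lemma~\ref{lmCount} applies to the polynomials $\det A_\delta$ and $\eta\det A_\delta-(\adj A_\delta)_{ij}$, $i\neq j$. Their degrees are at most $r$.

\emph{Lower bound.}
We may assume $m\geq1$ and $k:=n-2m\geq2$. Let $\varphi(\delta)$ be a large multiple of $\delta(\delta-1)\cdots(\delta-m+1)$. Near each of its $m$ roots, $\varphi$ passes monotonically through the values $\frac12,1,\frac32,\dots,k^2+\frac12$. Call the corresponding values of $\delta$ the test points, and write $F_\delta:=F(\varphi(\delta),\frac18)$.

Let $H$ be the nilpotent upper Jordan block of order $m$. As $\varphi(0)=0$, there are $p,q\in\R^m$ with $\varphi(\delta)=\delta p^T(I-\delta H)^{-1}q$. Put
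$$
K:=\begin{pmatrix}H&qp^T\\0&H\end{pmatrix},\qquad
P:=\begin{pmatrix}ep^T&-2ap^T\end{pmatrix},\qquad
Q:=\begin{pmatrix}-2qb^T\\qe^T\end{pmatrix}.
$$
Block inversion gives
\begin{align}\label{eqReal}
\delta P(I-\delta K)^{-1}Q=\varphi^2E-2\varphi\,(ae^T+eb^T)=F_\delta-F_0.
\end{align}
The matrix $K$ is strictly upper triangular. A diagonal similarity, compensated in $P$ and $Q$, therefore makes $K$ as small as we wish and preserves \eqref{eqReal}.

For $\gamma:=\frac1{2n}$ and $\eps\geq0$, define matrices with blocks of sizes $k$ and $2m$ by
$$
M_0:=\begin{pmatrix}I-\eps^2F_0&-\gamma E\\-\gamma E&I-\gamma E\end{pmatrix},\qquad
U:=\begin{pmatrix}-\eps P\\X\end{pmatrix},\qquad
V:=\begin{pmatrix}\eps Q&I\end{pmatrix},
$$
where $X$ solves $VM_0^{-1}U=K$. For $\eps=0$, the matrix $M_0$ is an M-matrix with row sums at least $\frac12$, and the equation reads $(M_0^{-1})_{22}X=K$. The block $(M_0^{-1})_{22}$ is then nonsingular and independent of $K$. Hence $X$ exists for small $\eps$ and is continuous in $\eps$. Direct multiplication shows that
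$$
A_\delta:=M_0^{-1}-\delta M_0^{-1}UVM_0^{-1}
\quad\text{has the inverse}\quad
M_\delta:=M_0+\delta U(I-\delta K)^{-1}V.
$$
The direction has rank at most $2m$. By \eqref{eqReal}, the leading block of $M_\delta$ is $I-\eps^2F_\delta$.

For $\eps=0$, the matrices $M_\delta$ and $M_0$ differ only by $\delta X(I-\delta K)^{-1}$ in the last block, and this term tends to zero with $K$. Choose first $K$ and then $\eps>0$ small enough. At all test points, $M_\delta$ then has positive row sums, and its off-diagonal entries outside the leading block are negative. So a test point is admissible if and only if $F_\delta$ has no negative off-diagonal entry. The half-integer values of $\varphi$ are admissible, and the $k(k-1)$ values $a_i+b_j$ with $i\neq j$ are not. This yields an alternation of length $mk(k-1)$.

Finally, $N_{\mathrm{IM}}(n,r)$ is nondecreasing in $r$. The order of magnitude follows by using the lower bound with $\min\{r,\lfloor n/2\rfloor\}$ in place of $r$.
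\end{proof}

\section{Inverse nonnegative matrices}\label{sIN}

Unlike the previous property, inverse nonnegativity allows both signs of the determinant. This matters already for rank one.

\begin{example}
Let
$$
A_\delta=\begin{pmatrix}2-\delta&\delta-1\\\delta-1&2-\delta\end{pmatrix},\qquad
A_\delta^{-1}=\frac1{3-2\delta}\begin{pmatrix}2-\delta&1-\delta\\1-\delta&2-\delta\end{pmatrix}.
$$
The direction has rank one, and the admissible set is $(-\infty,1]\cup[2,\infty)$. The linear constraints given in \cite{Hla} for rank one describe only the interval that contains zero.
\end{example}

\begin{theorem}\label{thmIN}
We have $N_{\mathrm{IN}}(n,r)\leq1+r+(n^2-1)m$, with equality if $r\leq n-3$. Consequently, $N_{\mathrm{IN}}(n,n)=\frac12n^3+O(n^2)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Take an alternation of length $g$. Choose $\eta>0$ so small that $A_{y_s}^{-1}+\eta E$ has a negative entry whenever $A_{y_s}$ is nonsingular. Consider $\det A_\delta$ and the entries of $\adj A_\delta+\eta(\det A_\delta)E$. These $n^2+1$ polynomials have degree at most $r$. At each $x_s$ they are nonzero and have a common sign, and at no $y_s$ is this so. Hence each interval $(x_{s-1},x_s)$ contains a root of one of them.

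Suppose that the common sign changes across exactly $t$ of the intervals. Each polynomial has a root in each of these, and an even number of roots, with multiplicity, in each of the others. Therefore
$$
g\leq t+(n^2+1)\Big\lfloor\frac{r-t}2\Big\rfloor
\leq r+(n^2-1)\Big\lfloor\frac{r-t}2\Big\rfloor
\leq r+(n^2-1)m.
$$

\emph{Lower bound for even $r$.}
We use \eqref{eqF} with $k=n$. We have
$$
F(\varphi,c)_{ij}=(1,a_i,a_i^2)\,\Phi\,(1,b_j,b_j^2)^T,
$$
where
$$
\Phi:=\begin{pmatrix}\varphi^2-c&-2\varphi&1\\-2\varphi&2&0\\1&0&0\end{pmatrix},\qquad
\Phi^{-1}=\begin{pmatrix}0&0&1\\0&\frac12&\varphi\\1&\varphi&\varphi^2+c\end{pmatrix}.
$$
Put $D:=\diag(\delta-1,\dots,\delta-m)$, $\varphi:=e^TD^{-1}e=\sum_{l=1}^m\frac1{\delta-l}$ and $c:=\frac18$. Consider the matrix of order $r+3$
$$
W_\delta:=\left(\begin{array}{ccc|cc}
0&0&1&0&0\\
0&\frac12&0&0&-e^T\\
1&0&c&-e^T&0\\\hline
0&e&0&D&-E\\
0&0&e&0&D
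\end{array}\right).
$$
Its direction has rank $r$. For $\delta\notin[m]$, the Schur complement of the lower right block is $\Phi^{-1}$, so $\Phi$ is the leading $3\times3$ block of $W_\delta^{-1}$. It also follows that $\det W_\delta=-\frac12(\det D)^2$ for all $\delta$.

Extend $W_\delta$ to order $n$ by an identity block. Let $P\in\R^{n\times n}$ have the rows $(1,a_i,a_i^2,0,\dots,0)$, and let $Q\in\R^{n\times n}$ have the columns $(1,b_j,b_j^2,0,\dots,0)^T$. Then $PW_\delta^{-1}Q=F(\varphi,c)$.

On each of the intervals $(1,2),\dots,(m-1,m),(m,\infty)$, the function $\varphi$ is strictly decreasing and takes all positive values. Form an increasing sequence as follows. Start with $\delta=0$, where $\varphi\leq0$. For $l=1,\dots,m$, append the pole $l$, and then the points of the next interval at which
$$
\varphi=n^2+\tfrac12,\ n^2,\ n^2-\tfrac12,\ \dots,\ 1,\ \tfrac12.
$$
Label this sequence $x_0<y_1<\dots<x_g$, where $g=m(n^2+1)$. At each $x_s$ we have $PW_\delta^{-1}Q>0$. At each $y_s$, either $W_\delta$ is singular or $PW_\delta^{-1}Q$ has a negative entry. These statements persist when $P,Q$ are replaced by sufficiently close nonsingular matrices $P',Q'$. The sequence is then an alternation for
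$$
A_\delta:=(Q')^{-1}W_\delta(P')^{-1},
$$
and its length is $r+(n^2-1)m$.

\emph{Lower bound for odd $r$.}
Start from the same $W_\delta$ of order $2m+3$, and replace the entry $c$ by $0$. Add one index $z$, with $w_{3z}:=-\frac18$, $w_{z3}:=1$, $w_{zz}:=\delta+1$, and zeros elsewhere in the new row and column. The order is again $r+3$, and the direction has rank $r$. The above formulas now hold with $c=\frac1{8(\delta+1)}$, and the determinant gains the factor $\delta+1$. We have $0<c\leq\frac18$ for $\delta\geq0$, while $c<0$ and $\varphi\leq0$ at $\delta=-2$. So we can put $-2$ and $-1$ in front of the sequence and conclude as before. The length is $m(n^2+1)+1=r+(n^2-1)m$.

The last statement of the theorem follows from the upper bound and from $N_{\mathrm{IN}}(n,n)\geq N_{\mathrm{IN}}(n,n-3)$.
\end{proof}

\section{Conclusion}

For P-matrices, M-matrices and totally positive matrices, and for inverse nonnegative matrices with $r\leq n-3$, the admissible set can have as many intervals as the degrees of the relevant minors permit. For P-matrices, every principal minor of order at least two can cut out a gap of its own as soon as the direction has rank two. Any method that lists the admissible intervals thus needs exponential time in the worst case, and even deciding whether a given interval contains an admissible value is $\Sigma_2^p$-complete.

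We have not determined the exact maximum for inverse M-matrices, nor for inverse nonnegative matrices with $r>n-3$. For H-matrices the order of growth remains open between $n^2$ and $n^3$.

\begin{thebibliography}{99}

\bibitem{Cox}
G.~E. Coxson.
The P-matrix problem is co-NP-complete.
\emph{Math. Program.}, 64:173--178, 1994.

\bibitem{EggWoe}
C.~E.~J. Eggermont and G.~J. Woeginger.
Motion planning with pulley, rope, and baskets.
\emph{Theory Comput. Syst.}, 53:569--582, 2013.

\bibitem{FalJoh}
S.~M. Fallat and C.~R. Johnson.
\emph{Totally Nonnegative Matrices}.
Princeton University Press, 2011.

\bibitem{GryPol}
E.~N. Gryazina and B.~T. Polyak.
Stability regions in the parameter space: D-decomposition revisited.
\emph{Automatica}, 42:13--26, 2006.

\bibitem{HerSch}
D.~Hershkowitz and H.~Schneider.
On the inertia of intervals of matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 11(4):565--574, 1990.

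\bibitem{Hla}
M.~Hlad\'{\i}k.
Tolerances, robustness and parametrization of matrix properties related to optimization problems.
arXiv:1709.07629, 2017. Later published in \emph{Optimization}; our references are to the arXiv version.

\bibitem{HorJoh}
R.~A. Horn and C.~R. Johnson.
\emph{Topics in Matrix Analysis}.
Cambridge University Press, 1991.

\bibitem{JohTsa}
C.~R. Johnson and M.~J. Tsatsomeros.
Convex sets of nonsingular and P-matrices.
\emph{Linear Multilinear Algebra}, 38:233--239, 1995.

\bibitem{KatVis}
O.~M. Katkova and A.~M. Vishnyakova.
On sufficient conditions for the total positivity and for the multiple positivity of matrices.
\emph{Linear Algebra Appl.}, 416:1083--1097, 2006. arXiv:math/0504183.

\bibitem{Mah}
K.~Mahler.
An inequality for the discriminant of a polynomial.
\emph{Michigan Math. J.}, 11:257--262, 1964.

\bibitem{McD}
J.~J. McDonald, D.~D. Olesky, H.~Schneider, M.~J. Tsatsomeros, and P.~van~den Driessche.
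Z-pencils.
arXiv:math/9807026, 1998.

\bibitem{Ste}
J.~R. Stembridge.
Nonintersecting paths, Pfaffians, and plane partitions.
\emph{Adv. Math.}, 83:96--131, 1990.

\bibitem{Vla}
N.~Vlassis.
NP-hardness of polytope M-matrix testing and related problems.
arXiv:1206.2059, 2012.

\bibitem{Woe}
H.~J. Woerdeman.
Minimal rank completions of partial banded matrices.
\emph{Linear Multilinear Algebra}, 36:59--68, 1993.

\end{thebibliography}

\end{document}
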